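\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\dz}[1]{\langle #1\rangle}

\title[Sturmian switching and small divisors]{Sturmian switching, small divisors and the escape speed of a pair of rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two rotations of the plane with different centres define a linear switching system in two complex variables whose fastest trajectories escape at linear speed. When the rotations have angles $\alpha$ and $-\beta$, with $\alpha,\beta>0$, $\alpha+\beta<2\pi$ and $\beta/\alpha$ irrational, we give an explicit necessary and sufficient condition for a natural Sturmian switching law to be fastest, and in that case we obtain the speed in closed form. The condition holds on a nowhere dense set of angles of positive Lebesgue measure. For a fixed irrational ratio $\beta/\alpha$ with continued fraction denominators $q_n$, it holds for all sufficiently small angles if and only if $\sum q_{n+1}/q_n^2$ converges.
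\end{abstract}
\maketitle

\section{Introduction}

A pair $\A=\{A_1,A_2\}$ of $2\times 2$ complex matrices defines a \emph{discrete-time linear switching system}. Its trajectories are the sequences $A_{\sigma(n)}\cdots A_{\sigma(1)}v$, where $v\in\C^2$ and where the \emph{switching law} $\sigma\colon\N\to\{1,2\}$ is arbitrary. Suppose that the joint spectral radius of $\A$ is $1$. I.~D.~Morris \cite{Mo23} has shown that either all trajectories are bounded or some trajectory grows linearly. This extends a theorem of N.~Guglielmi and M.~Zennaro on real matrices \cite{GuZe01}, and the corresponding statement in dimension three is false \cite{PrJu15,VaMo22}. The size of the instability is therefore measured by the \emph{escape speed}
\[\ell(\A):=\lim_{n\to\infty}\frac1n\max_{i_1,\ldots,i_n\in\{1,2\}}\|A_{i_n}\cdots A_{i_1}\|.\]
Here the norm is the Euclidean operator norm, and the limit exists by a subadditivity argument (see \cite{MoVa23}). We call $\lim_{n\to\infty} n^{-1}\|A_{\sigma(n)}\cdots A_{\sigma(1)}\|$ the \emph{speed} of $\sigma$ when it exists, and we call $\sigma$ \emph{fastest} if its speed is $\ell(\A)$.

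The central case of Morris's theorem concerns two rotations of the plane about different points. Define
\[\Delta:=\{(\alpha,\beta)\in\R^2\colon \alpha>0,\ \beta>0,\ \alpha+\beta<2\pi\}.\]
We say that $\A$ is a \emph{rotation pair with angles} $(\alpha,\beta)\in\Delta$ if $A_1A_2\neq A_2A_1$ and, in some orthonormal basis,
\begin{equation}\label{eq:pair}
A_1=\zeta_1\begin{pmatrix}e^{i\alpha}&z_1\\0&1\end{pmatrix},\qquad A_2=\zeta_2\begin{pmatrix}e^{-i\beta}&z_2\\0&1\end{pmatrix},\qquad |\zeta_1|=|\zeta_2|=1.
\end{equation}
Up to relabelling this covers every pair treated in \cite[Proposition 2.4]{Mo23}, apart from the elementary case of two rotations through the same angle. For $\A$ as in \eqref{eq:pair}, $\ell(\A)$ is also the \emph{asymptotic joint displacement} of the maps $z\mapsto e^{i\alpha}z+z_1$ and $z\mapsto e^{-i\beta}z+z_2$ in the sense of E.~Breuillard and K.~Fujiwara. They proved that this quantity is positive for every finite set of Euclidean isometries with no common fixed point \cite[Proposition 1.10]{BrFu21}. These results show that $\ell(\A)$ is positive, but they neither evaluate it nor identify a fastest law. Typically no periodic law escapes at all: if $\alpha$, $\beta$ and $\pi$ are rationally independent then every product has two distinct eigenvalues of modulus one.

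There is an obvious candidate for the fastest law. As we shall see, the problem is equivalent to that of a walker who takes steps of equal length, must turn left through $\alpha$ or right through $\beta$ after each step, and wishes to travel east. Write
\[\gamma:=\frac{\alpha+\beta}{2}.\]
If the walker's heading $\theta_{n-1}$ lies in $[-\gamma,\gamma)$, then exactly one of $\theta_{n-1}+\alpha$ and $\theta_{n-1}-\beta$ lies in the same interval. Let $\theta_n$ be that number, and put $\sigma(n)=1$ or $\sigma(n)=2$ accordingly. We call the laws obtained from the various $\theta_0\in[-\gamma,\gamma)$ the \emph{Sturmian laws} of the pair, since they are the Sturmian codings of translation by $\alpha$ on $\R/2\gamma\Z$. When $\beta/\alpha$ is irrational, any given finite word has the same frequency in all of them.

In this note we determine when the Sturmian laws are fastest. The answer involves the function
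\[\Psi(\xi):=\frac{\sin\pi\xi}{(1-\xi^2)\sin\gamma\xi},\qquad \Psi(0):=\frac{\pi}{\gamma}.\]
By Herglotz's theorem a sequence $(c_m)_{m\in\Z}$ is positive definite precisely when it is the sequence of Fourier coefficients of a finite non-negative measure on $\R/\Z$. For a real, even, absolutely summable sequence this just means that $\sum_m c_m\cos 2\pi mt\geq0$ for all $t$. We say that $(c_m)$ is positive definite \emph{with margin} $\kappa\geq0$ if it is still positive definite when $c_0$ is replaced by $c_0-\kappa$.

\begin{theorem}\label{th:main}
Let $\A=\{A_1,A_2\}$ be a rotation pair with angles $(\alpha,\beta)\in\Delta$. Then
\begin{equation}\label{eq:main}
\ell(\A)\geq\frac{\|A_1A_2-A_2A_1\|}{\alpha+\beta}.
\end{equation}
Moreover:
\begin{enumerate}[(i)]
\item
Suppose that $\beta/\alpha$ is irrational. Then the right-hand side of \eqref{eq:main} is the speed of every Sturmian law of the pair. Equality holds in \eqref{eq:main} if and only if both of the sequences
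\begin{equation}\label{eq:seq}
\bigl(\Psi(2\pi m/\alpha)\bigr)_{m\in\Z},\qquad \bigl(\Psi(2\pi m/\beta)\bigr)_{m\in\Z}
\end{equation}
are positive definite.
\item
If $\beta/\alpha$ is irrational and both sequences \eqref{eq:seq} are positive definite with positive margin, then every finite word occurs in every fastest law with the same limiting frequency as in the Sturmian laws.
\item
If $\alpha/(\alpha+\beta)=p/q$ in lowest terms, then \eqref{eq:main} is strict. In this case
\[\ell(\A)\geq\frac{\|A_1A_2-A_2A_1\|}{2q\sin(\gamma/q)},\]
where the right-hand side is the speed of a periodic Sturmian law, and equality holds here if $q(\alpha+\beta)^3\leq1$.
\end{enumerate}
\end{theorem}

Let $\St\subset\Delta$ be the set of angles for which \eqref{eq:main} is an equality, and let $\St_+\subseteq\St$ be the set on which the hypotheses of (ii) hold. Both are Borel sets and are symmetric in $\alpha$ and $\beta$. The sequences \eqref{eq:seq} contain the small divisors $\sin(\pi m\beta/\alpha)$ and $\sin(\pi m\alpha/\beta)$. Our second theorem expresses their effect in arithmetical terms, to within an absolute constant. We write $\dz{x}$ for the distance from $x$ to the nearest integer.

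\begin{theorem}\label{th:arith}
There exist absolute constants $c_1,c_2>0$ with the following property. Let $(\alpha,\beta)\in\Delta$, suppose that $\beta/\alpha$ is an irrational number less than $1$, and let $1=q_0\leq q_1<q_2<\cdots$ be the denominators of its convergents. Define
\[R(\alpha,\beta):=\alpha^3\left(1+\sum_{n=0}^\infty\frac{q_{n+1}}{q_n^2}\left\langle\frac{2\pi q_n}{\alpha}\right\rangle\right)\in(0,\infty].\]
If $R(\alpha,\beta)\leq c_1$ then $(\alpha,\beta)\in\St_+$, and if $R(\alpha,\beta)>c_2$ then $(\alpha,\beta)\notin\St$.
\end{theorem}

We draw two consequences. The first describes the size of $\St$.

\begin{corollary}\label{co:size}
The set $\St$ is nowhere dense, but $\St_+$ has positive Lebesgue measure. More precisely, there is an absolute constant $C$ such that for all $r\in(0,1]$
\[C^{-1}r^5\leq\operatorname{Leb}\bigl((0,r)^2\setminus\St\bigr)\leq\operatorname{Leb}\bigl((0,r)^2\setminus\St_+\bigr)\leq Cr^5.\]
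\end{corollary}

The Sturmian laws depend only on the ratio $\beta/\alpha$. The second consequence says how far a given family of them remains fastest as the angles increase from zero.

\begin{corollary}\label{co:rays}
For irrational $\omega\in(0,1)$ with convergent denominators $q_n$ define
\[B(\omega):=\sum_{n=0}^\infty\frac{q_{n+1}}{q_n^2},\qquad r(\omega):=\sup\{r\geq0\colon(\alpha,\omega\alpha)\in\St\text{ for all }\alpha\in(0,r)\}.\]
If $B(\omega)<\infty$ then
\[C^{-1}B(\omega)^{-1/3}\leq r(\omega)\leq CB(\omega)^{-1/3},\]
where $C$ is an absolute constant. If $B(\omega)=\infty$ then $(\alpha,\omega\alpha)\notin\St$ for almost every $\alpha$, and in particular $r(\omega)=0$.
\end{corollary}

The criterion can also be checked in individual examples. It follows from Proposition \ref{pr:small} below that $(\alpha,\beta)\in\St_+$ whenever $2\pi/\alpha$ is an integer greater than $3$ and $\beta/\alpha\in(0,1)$ is irrational. Thus for
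\[A_1=\begin{pmatrix}i&0\\0&1\end{pmatrix},\quad A_2=\begin{pmatrix}\frac{3-4i}{5}&1\\0&1\end{pmatrix}\qquad\text{we have}\qquad\ell(\A)=\frac{\sqrt2}{\frac\pi2+\arctan\frac43}.\]
We do not obtain a formula for $\ell(\A)$ outside $\St$, except in the range covered by Theorem \ref{th:main}(iii).

Sturmian sequences are known to solve many extremal problems. These include the maximisation of the mean of a cosine along orbits of the doubling map \cite{Bo00} and of the exponential growth rate of certain pairs of non-negative matrices \cite{BoMa02,HaMoSiTh11,JePo18}. In such problems one expects the optimal frequency to lock onto rational values, and for the families in \cite{MoSi13} it is irrational only on a parameter set of Hausdorff dimension zero. The escape speed behaves differently. Aperiodic Sturmian laws are optimal on a set of positive measure and lose their optimality near a dense set of resonances, much as invariant circles survive or are destroyed in KAM theory. In particular Corollary \ref{co:rays} has the same form as J.-C.~Yoccoz's estimate of the size of Siegel discs by the Brjuno sum $\sum q_n^{-1}\log q_{n+1}$ \cite{Yo95}, although the sum and the proof are different.

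The reason that a Sturmian law can fail to be fastest is that the walker may turn a full circle. This costs time, but it shifts the phase of the translation on $\R/2\gamma\Z$ by $2\pi$. Near a resonance the phase drifts so slowly that a better phase can repay the cost. We will show that it suffices to consider circles made by turning repeatedly in one direction. Up to normalisation, the sequences \eqref{eq:seq} are the Fourier coefficients of the net costs of these two kinds of circle. Our arguments use approximate sub-actions, which are standard in ergodic optimisation \cite{Je06}, and we follow T.~Bousch \cite{Bo00} in solving a cohomological equation along the Sturmian orbits and then testing departures from them. The necessary condition in Theorem \ref{th:arith} adapts the Riesz product proof of Sidon's theorem on lacunary series \cite[Chapter VI]{Zy02}. The principal new steps are the tiling identity \eqref{eq:tile} and the exact analysis of full circles in Lemmas \ref{le:straight} and \ref{le:cost}.

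\section{Proof of Theorem \ref{th:main}}

\subsection{Paths, windows and loops}

Fix $(\alpha,\beta)\in\Delta$ throughout this section, so that $0<\gamma<\pi$, and write
\[\phi_1:=\alpha,\qquad\phi_2:=-\beta,\qquad s:=\frac{\sin\gamma}{\gamma}.\]
A \emph{path} is a finite or infinite real sequence $\theta_0,\theta_1,\ldots$ whose increments belong to $\{\alpha,-\beta\}$. It \emph{follows} the law $\sigma$ if $\theta_k-\theta_{k-1}=\phi_{\sigma(k)}$ for every $k$. Since $\alpha\equiv-\beta$ modulo $2\gamma$, every path satisfies
\begin{equation}\label{eq:cong}
\theta_k\equiv\theta_0+k\alpha\pmod{2\gamma}.
\end{equation}
Let $M_n$ be the maximum of $\sum_{k=0}^{n-1}\cos\theta_k$ over all paths. As $\theta_0$ is unrestricted, $M_n$ is also the maximum of $|\sum_{k=0}^{n-1}e^{i\theta_k}|$. The sequence $(M_n)$ is subadditive and we put $\Lambda:=\lim_{n\to\infty}M_n/n$.

\begin{lemma}\label{le:walker}
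Let $\A$ be a rotation pair with angles $(\alpha,\beta)$. If $(\theta_k)$ follows $\sigma$, then
\[\|A_{\sigma(n)}\cdots A_{\sigma(1)}\|=\frac{\|A_1A_2-A_2A_1\|}{2\sin\gamma}\left|\sum_{k=0}^{n-1}e^{i\theta_k}\right|+O(1)\]
uniformly in $n$ and $\sigma$. In particular $\ell(\A)=\Lambda\|A_1A_2-A_2A_1\|/(2\sin\gamma)$.
\end{lemma}
\begin{proof}
We may assume \eqref{eq:pair} with $\zeta_1=\zeta_2=1$. Since $e^{i\alpha}\neq e^{-i\beta}$ there are $z_0,h\in\C$ such that $(e^{i\phi_j}-1)z_0+z_j=h$ for $j=1,2$. Then
\[X^{-1}A_jX=\begin{pmatrix}e^{i\phi_j}&h\\0&1\end{pmatrix},\qquad\text{where }X:=\begin{pmatrix}1&z_0\\0&1\end{pmatrix}.\]
Conjugation by $X$ fixes the strictly upper triangular matrix $A_1A_2-A_2A_1$, whose norm is therefore $|h|\cdot|e^{i\alpha}-e^{-i\beta}|=2|h|\sin\gamma$. The same conjugation changes the upper-right entry of $A_{\sigma(n)}\cdots A_{\sigma(1)}$ by at most $2|z_0|$, and turns that entry into $h\sum_{k=1}^ne^{i(\theta_n-\theta_k)}$. The diagonal entries have modulus one, so the result follows.
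\end{proof}

The inequality \eqref{eq:main} is thus the assertion that $\Lambda\geq s$. We call the disjoint intervals $W_j:=[2\pi j-\gamma,2\pi j+\gamma)$, $j\in\Z$, the \emph{windows}. Each step of a path is shorter than $2\gamma$, so a path cannot jump over a window. Two successive visits to the union of the windows are therefore made either to the same window or to adjacent windows. In the latter case we call the intervening part of the path a \emph{loop}.

Let $g$ be the $2\gamma$-periodic function which agrees with the cosine on $[-\gamma,\gamma]$. It is even and $1$-Lipschitz, its mean is $s$, and its minimum value $\cos\gamma<s$ is attained at just one point of $\R/2\gamma\Z$. Given a finite path, let $j(k)$ be the index of the last window visited at or before time $k$. Before the first visit we let $j(k)$ be the index of the first window visited, and if there are no visits we take $j(k)=0$. Define the \emph{phase} $y_k\in\R/2\gamma\Z$ to be the class of $\theta_k-2\pi j(k)$. By \eqref{eq:cong} we have $y_{k+1}=y_k+\alpha$, with at most one exception for each loop. Furthermore
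\begin{equation}\label{eq:phase}
\begin{cases}\cos\theta_k=g(y_k)&\text{if $\theta_k$ lies in a window,}\\ \cos\theta_k\leq\cos\gamma\leq g(y_k)&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}\label{le:few}
Suppose that $\beta/\alpha$ is irrational. For each $n$ let $\theta_0,\ldots,\theta_{n-1}$ be a path, depending on $n$, which follows a fixed law $\sigma$. Suppose that these paths have $o(n)$ loops and satisfy $\sum_{k=0}^{n-1}\cos\theta_k=sn+o(n)$. Then every finite word has the same limiting frequency in $\sigma$ as in the Sturmian laws.
\end{lemma}
\begin{proof}
Every weak limit of the empirical measures of $y_0,\ldots,y_{n-1}$ is invariant under translation by $\alpha$, so these measures converge to normalised Lebesgue measure on $\R/2\gamma\Z$. Hence $\sum_{k<n}g(y_k)=sn+o(n)$. By \eqref{eq:phase}, the sum of $g(y_k)-\cos\gamma$ over those $k$ for which $\theta_k$ lies in no window is $o(n)$. For each $\eta>0$ the number of such $k$ is therefore at most $o(n)+\#\{k<n\colon g(y_k)\leq\cos\gamma+\eta\}$. Using equidistribution and letting $\eta\to0$, we see that this number is $o(n)$.

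Now fix $m\geq1$. For all but $o(n)$ values of $k<n$ the points $\theta_k,\ldots,\theta_{k+m}$ lie in a single window, and then $\sigma(k+1),\ldots,\sigma(k+m)$ are the first $m$ terms of the Sturmian law started at $y_k$. The starting points which produce a given word form a finite union of intervals, so equidistribution gives the result.
\end{proof}

\subsection{Three propositions}

We treat in turn the rational case, the necessity of positive definiteness, and its sufficiency.

\begin{proposition}\label{pr:rat}
Suppose that $\alpha/(2\gamma)=p/q$ in lowest terms, and define $s_q:=\sin\gamma/(q\sin(\gamma/q))$. Then some periodic path in $W_0$ satisfies $n^{-1}\sum_{k<n}e^{i\theta_k}\to s_q$. If $8q\gamma^3\leq1$ then $\Lambda=s_q$.
\end{proposition}
\begin{proof}
An orbit of translation by $\alpha$ on $\R/2\gamma\Z$ is represented in $W_0$ by an arithmetic progression with $q$ terms and difference $2\gamma/q$. If its centre is $t$, the mean of $e^{i\theta}$ over it is $e^{it}s_q$. Taking $t=0$ proves the first statement. It also follows that $s_q\geq\cos\gamma$ and that $g-s_q$ has non-positive sum over each complete orbit.

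Suppose that $8q\gamma^3\leq1$. Since $q\geq2$ we have $\gamma<2/5$. After discarding complete periods, we see that the sum of $g-s_q$ along any orbit segment is at most $q(1-\cos\gamma)\leq q\gamma^2/2\leq1/(16\gamma)$. On the other hand every loop crosses an interval of length $\pi$ on which the cosine is non-positive. It has at least $\lfloor\pi/(2\gamma)\rfloor\geq1/\gamma$ points in that interval, and at each of them $g(y_k)-\cos\theta_k\geq\cos\gamma>1/2$. By \eqref{eq:phase} a path with $J$ loops therefore satisfies
\[\sum_{k=0}^{n-1}(\cos\theta_k-s_q)\leq\frac{J+1}{16\gamma}-\frac{J}{2\gamma}\leq\frac1{16\gamma},\]
and so $\Lambda\leq s_q$.
\end{proof}

We use the convention $\hat\nu(\xi)=\int e^{-i\xi x}\,d\nu(x)$ for the Fourier transform, and we write $\chi_a$ for the indicator function of $(-a/2,a/2)$.

\begin{proposition}\label{pr:nec}
If $\beta/\alpha$ is irrational and $\Lambda\leq s$, then both sequences \eqref{eq:seq} are positive definite.
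\end{proposition}
\begin{proof}
Given $\varepsilon>0$, let $V(\theta)$ be the supremum of $\sum_{k=0}^{n-1}(\cos\theta_k-s-\varepsilon)$ over all $n\geq0$ and all paths with $\theta_0=\theta$. Since $M_n<n(s+\varepsilon)$ for large $n$, the function $V$ is a maximum of finitely many continuous $2\pi$-periodic functions. By construction $V(\theta)\geq\cos\theta-s-\varepsilon+V(\theta+\phi_j)$ for $j=1,2$. The $2\pi$-periodic functions
\[f_j(t):=s+\varepsilon-\cos(t-\phi_j/2)+V(t-\phi_j/2)-V(t+\phi_j/2)\]
are thus non-negative, and they have mean $s+\varepsilon$.

Integrate $f_1$ over $|t-x|<\beta/2$ and $f_2$ over $|t-x|<\alpha/2$. The two resulting ranges of $t-\phi_j/2$ partition $(x-\gamma,x+\gamma)$ up to a single point, and so do the two ranges of $t+\phi_j/2$. The terms containing $V$ consequently cancel, leaving
\begin{equation}\label{eq:pretile}
(f_1*\chi_\beta)(x)+(f_2*\chi_\alpha)(x)=2\gamma\varepsilon+2\sin\gamma\,(1-\cos x).
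\end{equation}
Let $\varepsilon\to0$ along a sequence for which each $f_j(t)\,dt$ converges weakly on $\R/2\pi\Z$. The limits are non-negative $2\pi$-periodic measures $\mu_1,\mu_2$, each of mass $2\pi s$ per period, which satisfy \eqref{eq:pretile} with $\varepsilon=0$ in the sense of distributions. Taking $x=0$ in \eqref{eq:pretile} shows that $\mu_1$ gives no mass to $(-\beta/2,\beta/2)$ and that $\mu_2$ gives no mass to $(-\alpha/2,\alpha/2)$.

Let $\nu_j$ be the restriction of $\mu_j$ to $[0,2\pi)$, translated by $-\pi$. By the last observation $\nu_1*\chi_\beta$ and $\nu_2*\chi_\alpha$ are supported in $[-\pi,\pi]$. Their translates by distinct multiples of $2\pi$ do not overlap, and so almost everywhere on $\R$
\begin{equation}\label{eq:tile}
(\nu_1*\chi_\beta)(x)+(\nu_2*\chi_\alpha)(x)=2\sin\gamma\,(1+\cos x)\chi_{2\pi}(x).
\end{equation}
The Fourier transform of $\chi_a$ is $2\xi^{-1}\sin(a\xi/2)$ and that of $(1+\cos x)\chi_{2\pi}(x)$ is $2\xi^{-1}(1-\xi^2)^{-1}\sin\pi\xi$. For $|\xi|>1$ we therefore have
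\[\hat\nu_1(\xi)\sin\frac{\beta\xi}2+\hat\nu_2(\xi)\sin\frac{\alpha\xi}2=\frac{2\sin\gamma\,\sin\pi\xi}{1-\xi^2}.\]
Take $\xi=2\pi m/\alpha$ with $m\neq0$. The second term vanishes and $\sin(\beta\xi/2)=(-1)^m\sin\gamma\xi\neq0$, so
\[(-1)^m\hat\nu_1(2\pi m/\alpha)=2\sin\gamma\cdot\Psi(2\pi m/\alpha).\]
This also holds for $m=0$, when both sides equal $2\pi s$. The left-hand side is the $m^{\text{th}}$ Fourier coefficient of the image of $\nu_1$ under the map $x\mapsto x/\alpha+1/2\in\R/\Z$. The first sequence in \eqref{eq:seq} is therefore positive definite. Taking $\xi=2\pi m/\beta$ and using $\nu_2$ gives the same conclusion for the second.
\end{proof}

For the converse we need two lemmas. Define a $1$-Lipschitz function $H\colon\R\to\R$ by
\[H(\theta):=\begin{cases}g(\theta)&\text{if }\theta\leq\gamma,\\ \cos\theta&\text{if }-\gamma\leq\theta\leq2\pi+\gamma,\\ g(\theta-2\pi)&\text{if }\theta\geq2\pi-\gamma.\end{cases}\]
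The three clauses agree where they overlap, and
\begin{equation}\label{eq:D}
D(x):=H(x+\gamma)-H(x-\gamma)=\begin{cases}-2\sin\gamma\,\sin x&\text{if }0\leq x\leq2\pi,\\0&\text{otherwise.}\end{cases}
\end{equation}
The first lemma allows an arbitrary upward loop to be replaced by one which only turns left.

\begin{lemma}\label{le:straight}
Let $\theta_0,\ldots,\theta_n$ be a path with $\theta_n\geq2\pi-\gamma$, and suppose that each of its downward steps has both endpoints in $[\gamma,2\pi-\gamma]$. Then
\[\sum_{k=0}^{n-1}H(\theta_k)\leq\sum_{k=0}^{n-1}H(\theta_0+k\alpha).\]
\end{lemma}
\begin{proof}
We use induction on the number of downward steps, the result being trivial when there are none. Let the last downward step lead from $\theta_{j-1}$ to $\theta_j$. Changing it to an upward step adds $2\gamma$ to each of $\theta_j,\ldots,\theta_n$ and preserves the hypotheses. It suffices to show that this change does not decrease $\sum_{k<n}H(\theta_k)$.

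We have $\gamma\leq\theta_j<2\pi-\gamma$. Let $m\in(j,n]$ be the least index after $j$ such that $\theta_m\geq2\pi-\gamma$. By \eqref{eq:D} the sum changes by
\begin{align*}
\sum_{k=j}^{n-1}D(\theta_k+\gamma)&=-2\sin\gamma\sum_{k=j}^{m-1}\sin(\theta_j+\gamma+(k-j)\alpha)\\
&=\frac{\sin\gamma}{\sin(\alpha/2)}\bigl(\cos(\theta_m+\beta/2)-\cos(\theta_j+\beta/2)\bigr).
\end{align*}
The point $\theta_m+\beta/2$ lies within $\alpha/2$ of $2\pi$, so its cosine is at least $\cos(\alpha/2)$. The point $\theta_j+\beta/2$ is the midpoint of the downward step and thus lies in $[\gamma,2\pi-\gamma]$, so its cosine is at most $\cos\gamma<\cos(\alpha/2)$. The change is therefore positive.
\end{proof}

The second lemma computes the cost of such a loop. Because of small divisors the equation $u(\theta+\alpha)-u(\theta)=g(\theta)-s$ may have no bounded solution, so we first smooth it. Fix a non-negative even Schwartz function $F$ with integral $1$ and compactly supported Fourier transform, and put $F_N(x):=NF(Nx)$ for $N\geq1$. Then $g*F_N$ is an even trigonometric polynomial with period $2\gamma$ and mean $s$. If $\beta/\alpha$ is irrational there is a unique real trigonometric polynomial $u_N$ with period $2\gamma$ and mean zero such that
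\begin{equation}\label{eq:cohom}
u_N(\theta+\alpha)-u_N(\theta)=(g*F_N)(\theta)-s.
\end{equation}
In the rest of this section $C$ denotes a constant depending only on $\alpha$, $\beta$ and $F$, which may change from line to line. The Lipschitz property gives $\|g*F_N-g\|_\infty\leq C/N$ and $\|H*F_N-H\|_\infty\leq C/N$.

\begin{lemma}\label{le:cost}
Suppose that $\beta/\alpha$ is irrational and that $(\Psi(2\pi m/\alpha))_{m\in\Z}$ is positive definite with margin $\kappa\geq0$. If $\theta\leq\gamma$ and $\theta+n\alpha\geq2\pi-\gamma$, then for every $N\geq1$
\[\sum_{k=0}^{n-1}\bigl(H(\theta+k\alpha)-s\bigr)\leq u_N(\theta+n\alpha-2\pi)-u_N(\theta)-\kappa s+\frac{Cn}{N}.\]
\end{lemma}
\begin{proof}
The functions $E_-:=H-g$ and $E_+:=H-g(\cdot-2\pi)$ are $2$-Lipschitz, and they vanish on $(-\infty,\gamma]$ and on $[2\pi-\gamma,\infty)$ respectively. If $x$ belongs to the relevant half-line and is at distance $d\geq0$ from its endpoint, then
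\[|(E_\pm*F_N)(x)|\leq2\int_{|t|\geq d}|t|F_N(t)\,dt\leq\frac{C}{N(1+d)^2}.\]
We may therefore define continuous functions on $\R$ by
\begin{align*}
P_-(x)&:=u_N(x)+\sum_{k=1}^\infty(E_-*F_N)(x-k\alpha),\\
P_+(x)&:=u_N(x-2\pi)-\sum_{k=0}^\infty(E_+*F_N)(x+k\alpha).
\end{align*}
The first series has modulus at most $C/N$ for $x\leq\gamma$ and tends to zero as $x\to-\infty$. The second has modulus at most $C/N$ for $x\geq2\pi-\gamma$ and tends to zero as $x\to+\infty$. By \eqref{eq:cohom} both functions satisfy
\begin{equation}\label{eq:P}
P_\pm(x+\alpha)-P_\pm(x)=(H*F_N)(x)-s,
\end{equation}
so $K:=P_+-P_-$ has period $\alpha$. Put $\xi_m:=2\pi m/\alpha$. We claim that for every $m\in\Z$
\begin{equation}\label{eq:coeff}
k_m:=\int_0^\alpha K(x)e^{-i\xi_m(x-\pi)}\,dx=2\sin\gamma\cdot\hat F(\xi_m/N)\Psi(\xi_m).
\end{equation}

Suppose first that $m\neq0$. Since $u_N$ and $g$ have period $2\gamma$,
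\[K(x+\gamma)-K(x-\gamma)=-\sum_{k\in\Z}(D*F_N)(x+k\alpha).\]
Taking Fourier coefficients and using \eqref{eq:D} gives
\begin{align*}
2i\sin(\gamma\xi_m)k_m&=-2\sin\gamma\cdot\hat F(\xi_m/N)\int_{-\pi}^\pi e^{-i\xi_mt}\sin t\,dt\\
&=4i\sin\gamma\cdot\hat F(\xi_m/N)\frac{\sin\pi\xi_m}{1-\xi_m^2},
\end{align*}
which is \eqref{eq:coeff}.

For $m=0$ define $I_\pm(x):=\int_x^{x+\alpha}P_\pm$ and $Q(x):=\int_0^x(H-s)$. By \eqref{eq:P} each of $I_\pm-Q*F_N$ is constant. The function $Q_0(x):=\int_0^x(g-s)$ is odd and $2\gamma$-periodic, so it has mean zero. We have $Q(x)=Q_0(x)$ for $x\leq0$, and $Q(x)=Q_0(x-2\pi)-2\pi s$ for $x\geq2\pi$. Now take averages over an interval of length $2\gamma$. As the interval moves to $-\infty$, the averages of $I_-$ and of $Q*F_N$ both tend to zero. As it moves to $+\infty$, the average of $I_+$ tends to zero and that of $Q*F_N$ tends to $-2\pi s$. Hence $I_-=Q*F_N$ and $I_+=Q*F_N+2\pi s$. Thus $k_0=I_+(0)-I_-(0)=2\pi s$, and the claim is proved.

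By hypothesis $\sum_m\Psi(\xi_m)e^{i\xi_m(x-\pi)}-\kappa$ is the Fourier series of a non-negative $\alpha$-periodic measure. By \eqref{eq:coeff} the convolution of that measure with $F_N$ is $\alpha K/(2\sin\gamma)-\kappa$. It follows that $K\geq2\kappa\sin\gamma/\alpha\geq\kappa s$ everywhere. Finally, \eqref{eq:P} gives
\[\sum_{k=0}^{n-1}\bigl((H*F_N)(\theta+k\alpha)-s\bigr)=P_+(\theta+n\alpha)-P_-(\theta)-K(\theta).\]
The lemma follows from the bounds on $H*F_N-H$ and on the two series.
\end{proof}

\begin{proposition}\label{pr:suff}
Suppose that $\beta/\alpha$ is irrational and that both sequences \eqref{eq:seq} are positive definite with margin $\kappa\geq0$. Then for every $N\geq1$, every path $\theta_0,\ldots,\theta_{n-1}$ with $J$ loops satisfies
\begin{equation}\label{eq:global}
\sum_{k=0}^{n-1}(\cos\theta_k-s)\leq1+2\|u_N\|_\infty+\frac{Cn}{N}-\kappa sJ.
\end{equation}
\end{proposition}
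\begin{proof}
Let $a<b$ be two successive times at which the path lies in a window. We will show that
\begin{equation}\label{eq:piece}
\sum_{k=a}^{b-1}(\cos\theta_k-s)\leq u_N(y_b)-u_N(y_a)+\frac{C(b-a)}{N}-\kappa s\,|j(b)-j(a)|.
\end{equation}
After translating the path by a multiple of $2\pi$ we may assume that $\theta_a\in W_0$.

\textbf{First case: $\theta_b\in W_0$.} By \eqref{eq:cong}, \eqref{eq:phase} and \eqref{eq:cohom}, for $a\leq k<b$ we have
\[\cos\theta_k-s\leq g(\theta_k)-s\leq u_N(\theta_{k+1})-u_N(\theta_k)+C/N.\]
Summing over $k$ gives \eqref{eq:piece}.

\textbf{Second case: $\theta_b\in W_1$.} Here
\begin{equation}\label{eq:loop}
|\theta_a|\leq\gamma,\qquad\theta_b\geq2\pi-\gamma,\qquad\gamma\leq\theta_k\leq2\pi-\gamma\quad\text{for }a<k<b.
\end{equation}
These conditions force the first and last steps to be upward, so Lemma \ref{le:straight} applies to $\theta_a,\ldots,\theta_b$. They also give $\cos\theta_k=H(\theta_k)$ for $a\leq k<b$. Hence
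\[\sum_{k=a}^{b-1}(\cos\theta_k-s)\leq\sum_{k=0}^{b-a-1}\bigl(H(\theta_a+k\alpha)-s\bigr).\]
The number $\theta_a+(b-a)\alpha$ is at least $\theta_b$ and is congruent to it modulo $2\gamma$. Lemma \ref{le:cost} therefore bounds the right-hand side by $u_N(\theta_b-2\pi)-u_N(\theta_a)-\kappa s+C(b-a)/N$, as required.

\textbf{Third case: $\theta_b\in W_{-1}$.} The sequence $(-\theta_k)$ is a path for the angles $(\beta,\alpha)$ and it satisfies \eqref{eq:loop}. Exchanging the angles leaves $\gamma$, $s$, $g$ and $\Psi$ unchanged. It replaces $u_N$ by $\theta\mapsto u_N(-\theta)$, because
\[u_N(-\theta-\beta)-u_N(-\theta)=u_N(-\theta+\alpha)-u_N(-\theta)=(g*F_N)(\theta)-s.\]
The argument of the second case, now using the second sequence in \eqref{eq:seq}, gives the bound $u_N(\theta_b+2\pi)-u_N(\theta_a)-\kappa s+C(b-a)/N$. This is again \eqref{eq:piece}.

Now sum \eqref{eq:piece} over all pairs of successive visits, so that the terms involving $u_N$ telescope. The last visit contributes at most $1$ to the left-hand side of \eqref{eq:global}. At all remaining times the path lies outside the windows and $\cos\theta_k-s<0$. This proves \eqref{eq:global}.
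\end{proof}

\subsection{The proof of Theorem \ref{th:main}}

In the rational case, \eqref{eq:main} and (iii) follow from Lemma \ref{le:walker}, Proposition \ref{pr:rat} and the inequality $q\sin(\gamma/q)<\gamma$.

Suppose that $\beta/\alpha$ is irrational. The path which defines a Sturmian law is equidistributed in $W_0$, so
\[\lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}e^{i\theta_k}=\frac1{2\gamma}\int_{-\gamma}^\gamma e^{i\theta}\,d\theta=s.\]
By Lemma \ref{le:walker} this law has the speed stated in (i). Thus \eqref{eq:main} holds, with equality if and only if $\Lambda=s$. If $\Lambda=s$ then the sequences \eqref{eq:seq} are positive definite by Proposition \ref{pr:nec}. Conversely, if they are positive definite then Proposition \ref{pr:suff} with $\kappa=0$ gives $\Lambda\leq s+C/N$ for every $N$. This proves (i).

Finally, suppose that both sequences have margin $\kappa>0$ and let $\sigma$ be fastest. For each $n$, Lemma \ref{le:walker} allows us to choose $\theta_0$ so that the path following $\sigma$ satisfies $\sum_{k<n}\cos\theta_k=sn+o(n)$. If this path has $J_n$ loops, then \eqref{eq:global} gives $\limsup_{n\to\infty}J_n/n\leq C/(\kappa sN)$ for every $N$. Hence $J_n=o(n)$, and (ii) follows from Lemma \ref{le:few}. \qed

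\section{Proof of Theorem \ref{th:arith} and the corollaries}

\subsection{Three estimates}

From now on $C$ denotes an absolute constant. For $(\alpha,\beta)\in\Delta$ we write
\[\omega:=\frac\beta\alpha,\qquad\tau:=\frac{2\pi}\alpha>1,\qquad\text{so that}\qquad\Psi(0)=\frac{\tau}{1+\omega}.\]
In this subsection $\omega\in(0,1)$ is irrational. Let $p_n/q_n$ be its convergents and put $\delta_n:=|q_n\omega-p_n|$. We use the standard inequalities (see \cite{Kh64})
\[\frac1{2q_{n+1}}<\delta_n<\frac1{q_{n+1}},\qquad q_{n+2}\geq q_{n+1}+q_n,\qquad\delta_n\geq\delta_{n+1}+\delta_{n+2}.\]
These imply that $q_{n+4}\geq5q_n$ and $\delta_n\geq5\delta_{n+4}$. Define
\[t_m:=\frac{\dz{m\tau}}{m^2\dz{m\omega}},\qquad T:=\sum_{m=1}^\infty t_m,\qquad\Sigma:=\sum_{n=0}^\infty\frac{q_{n+1}}{q_n^2}\dz{q_n\tau}.\]
Since $2\dz{x}\leq|\sin\pi x|\leq\pi\dz{x}$ and $|\sin(\gamma m\tau)|=|\sin\pi m\omega|$, we have for $m\geq1$
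\begin{equation}\label{eq:size}
|\Psi(m\tau)|\geq\frac{2t_m}{\pi\tau^2},\qquad\text{and}\qquad|\Psi(m\tau)|\leq\frac{2\pi t_m}{3\tau^2}\quad\text{if }m\tau\geq2.
\end{equation}

\begin{proposition}\label{pr:small}
If $20T+14\tau\leq\tau^3$ then $(\alpha,\beta)\in\St_+$. In particular this holds when $\tau$ is an integer greater than $3$.
\end{proposition}
\begin{proof}
The hypothesis implies $\tau>2$, so $\sum_{m\geq1}|\Psi(m\tau)|\leq2\pi T/(3\tau^2)$ by \eqref{eq:size}. To estimate the second sequence, let $p\geq1$, let $m=m(p)$ be the integer nearest to $p/\omega$, and put $d:=|m-p/\omega|$. The map $p\mapsto m(p)$ is injective because $1/\omega>1$. We also have
\[1\leq m\leq\frac{3p}{2\omega},\qquad\dz{m\omega}\leq d,\qquad\dz{p\tau/\omega}\leq\dz{m\tau}+\tau d.\]
Since $2\pi p/\beta=p\tau/\omega$, the reasoning which gave \eqref{eq:size} yields
\[|\Psi(2\pi p/\beta)|\leq\frac{2\pi}{3\tau^2}\cdot\frac{\omega^2\dz{p\tau/\omega}}{p^2d}\leq\frac{2\pi}{3\tau^2}\left(\frac94t_{m(p)}+\frac{\tau}{p^2}\right).\]
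For each sequence in \eqref{eq:seq}, the absolute values of the terms of nonzero index therefore sum to at most
\[\frac{3\pi T}{\tau^2}+\frac{2\pi^3}{9\tau}\leq\frac{10T+7\tau}{\tau^2}\leq\frac\tau2<\Psi(0).\]
Both sequences are thus positive definite with positive margin. If $\tau$ is an integer then $T=0$, which gives the last assertion.
\end{proof}

\begin{lemma}\label{le:cf}
We have $T\leq C(1+\Sigma)$.
\end{lemma}
\begin{proof}
Divide the positive integers into the blocks $q_n/2\leq m<q_{n+1}/2$, $n\geq0$. In the $n^{\text{th}}$ block we have $|m\omega-mp_n/q_n|<1/(2q_n)$. If $m=jq_n$ then $\dz{m\omega}=j\delta_n$ and $\dz{m\tau}\leq j\dz{q_n\tau}$, so
\[t_m\leq\frac{2}{j^2}\cdot\frac{q_{n+1}}{q_n^2}\dz{q_n\tau}.\]
These terms contribute at most $4\Sigma$ in total.

If $q_n$ does not divide $m$ then $\dz{m\omega}\geq\frac12\dz{mp_n/q_n}$, so $t_m\leq m^{-2}\dz{mp_n/q_n}^{-1}$. The sum of $m^{-2}$ over the integers $m\geq q_n/2$ in one residue class modulo $q_n$ is at most $5q_n^{-2}$. The remaining terms of the $n^{\text{th}}$ block therefore contribute at most
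\[\frac{5}{q_n^2}\sum_{k=1}^{q_n-1}\frac1{\dz{k/q_n}}\leq\frac{10(1+\log q_n)}{q_n}.\]
Since $q_{n+4}\geq5q_n$, the sum of these bounds is at most an absolute constant.
\end{proof}

\begin{proposition}\label{pr:riesz}
If $(\Psi(m\tau))_{m\in\Z}$ is positive definite then $\Sigma\leq40\tau^3$.
\end{proposition}
\begin{proof}
Let $\nu$ be the non-negative measure on $\R/\Z$ with Fourier coefficients $\Psi(m\tau)$. Fix $n_1\in\{1,2,3,4\}$ and $L\geq1$, and define $n_j:=n_1+4(j-1)$ and $Q_j:=q_{n_j}$. Choose $\eta_j\in\{-1,1\}$ so that $\eta_j\Psi(Q_j\tau)=|\Psi(Q_j\tau)|$. Expanding a Riesz product gives
\begin{equation}\label{eq:riesz}
0\leq\int\prod_{j=1}^L(1-\eta_j\cos2\pi Q_jt)\,d\nu(t)=\Psi(0)-\sum_{j=1}^L|\Psi(Q_j\tau)|+\mathcal{E}.
\end{equation}
Here $\mathcal{E}$ is a sum over those $(\epsilon_j)\in\{-1,0,1\}^L$ with $k\geq2$ nonzero entries, and each term has the form $\pm2^{-k}\Psi(m\tau)$ with $m=\sum_j\epsilon_jQ_j$.

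Consider one such term, and let $a<b$ be the first and last indices at which $\epsilon_j\neq0$. Since $Q_{j+1}\geq5Q_j$ we have $|m|\geq\frac34Q_b>2$. Modulo $1$ the number $m\omega$ is a sum of terms $\pm\epsilon_j\delta_{n_j}$, and the modulus of this sum lies between $\frac34\delta_{n_a}$ and $\frac54\delta_{n_a}$. As $\delta_{n_a}<1/q_2\leq1/2$, it follows that
\[\dz{m\omega}\geq\frac34\delta_{n_a}\geq\frac{3}{8q_{n_a+1}}\geq\frac3{8Q_b}.\]
Hence $t_{|m|}\leq3/Q_b$, and \eqref{eq:size} gives $|\Psi(m\tau)|\leq2\pi\cdot5^{1-b}$. The weights $2^{-k}$ of the terms with a given last index $b$ sum to at most $2^{b-1}$. Therefore $|\mathcal{E}|\leq2\pi\sum_{b\geq2}(2/5)^{b-1}<5$.

By \eqref{eq:riesz} we now have $\sum_{j\leq L}|\Psi(Q_j\tau)|\leq\tau+5\leq6\tau$. Let $L\to\infty$ and sum over the four choices of $n_1$. Since also $|\Psi(q_0\tau)|\leq\Psi(0)\leq\tau$, we obtain $\sum_{n\geq0}|\Psi(q_n\tau)|\leq25\tau$. Finally $\dz{q_n\omega}<1/q_{n+1}$, so by \eqref{eq:size}
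\[\Sigma\leq\sum_{n=0}^\infty t_{q_n}\leq\frac{25\pi}{2}\tau^3\leq40\tau^3.\qedhere\]
\end{proof}

\subsection{The proof of Theorem \ref{th:arith}}

We have $R(\alpha,\beta)=(2\pi)^3(1+\Sigma)/\tau^3$. If this is at most a sufficiently small absolute constant $c_1\in(0,1)$, then $\tau^2\geq28$ and, by Lemma \ref{le:cf}, $T\leq\tau^3/40$. Proposition \ref{pr:small} then shows that $(\alpha,\beta)\in\St_+$. In the other direction, if $(\alpha,\beta)\in\St$ then Theorem \ref{th:main}(i) and Proposition \ref{pr:riesz} give $R(\alpha,\beta)\leq c_2:=41(2\pi)^3$. \qed

\subsection{The proof of Corollary \ref{co:size}}

No term of a positive definite sequence exceeds the zeroth term in modulus. Every point of $\St$, whether or not $\omega<1$, therefore satisfies
\begin{equation}\label{eq:closed}
|\sin\pi m\tau|\leq m^2\tau^3|\sin\pi m\omega|\qquad\text{for all }m\geq1.
\end{equation}
These inequalities define a relatively closed subset of $\Delta$. That subset omits the dense set on which $\omega$ is rational and $\tau$ is irrational, so $\St$ is nowhere dense.

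The inequality \eqref{eq:closed} fails for $m=1$ if $\dz{\tau}\geq1/4$ and $\omega\leq1/(2\pi\tau^3)$. Since $d\alpha\,d\beta=4\pi^2\tau^{-3}\,d\tau\,d\omega$, for $r\leq1$ we obtain
\[\operatorname{Leb}\bigl((0,r)^2\setminus\St\bigr)\geq2\pi\int_{\tau>2\pi/r,\ \dz{\tau}\geq1/4}\tau^{-6}\,d\tau\geq C^{-1}r^5.\]

For the upper bound put $G(\omega):=\sum_{m\geq1}m^{-2}\dz{m\omega}^{-1}$. We claim that for every $\lambda>0$
\begin{equation}\label{eq:weak}
\operatorname{Leb}\{\omega\in(0,1)\colon G(\omega)>\lambda\}\leq C/\lambda.
\end{equation}
Let $\Omega$ be the set of $\omega\in(0,1)$ such that $\dz{m\omega}\geq1/(\lambda m^2)$ for all $m\geq1$. Its complement has measure at most $4/\lambda$. The norm in $L^{3/2}(\Omega)$ of the $m^{\text{th}}$ term of $G$ is at most
\[m^{-2}\left(2\int_{1/(\lambda m^2)}^\infty x^{-3/2}\,dx\right)^{2/3}=4^{2/3}\lambda^{1/3}m^{-4/3}.\]
Thus $\int_\Omega G^{3/2}\leq C\lambda^{1/2}$ by Minkowski's inequality, and \eqref{eq:weak} follows from Markov's inequality.

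If $\beta<\alpha\leq1$ then $14\tau\leq\tau^3/2$ and $T\leq G(\omega)/2$. By Proposition \ref{pr:small} we then have $(\alpha,\beta)\in\St_+$ whenever $G(\omega)\leq\tau^3/20$. Using \eqref{eq:weak} and the symmetry of $\St_+$, we conclude that
\[\operatorname{Leb}\bigl((0,r)^2\setminus\St_+\bigr)\leq C\int_{2\pi/r}^\infty\tau^{-6}\,d\tau\leq Cr^5.\]
For small $r$ this is less than $r^2$, so $\St_+$ has positive measure. \qed

\subsection{The proof of Corollary \ref{co:rays}}

Since $B(\omega)\geq1$ we have $R(\alpha,\omega\alpha)\leq2\alpha^3B(\omega)$. If $B(\omega)$ is finite, Theorem \ref{th:arith} therefore gives $r(\omega)\geq(c_1/2)^{1/3}B(\omega)^{-1/3}$. For the upper bound put $\tau_0:=2\pi/r(\omega)\geq1$. By Proposition \ref{pr:riesz} we have $\Sigma\leq40\tau^3$ for every $\tau>\tau_0$. Integrating with respect to $\tau$ over $(\tau_0,\tau_0+1)$ gives
\[\frac{B(\omega)}4\leq40(\tau_0+1)^3\leq320\tau_0^3,\]
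which is the required estimate.

It remains to treat the case $B(\omega)=\infty$. Suppose that $(\alpha,\omega\alpha)\in\St$ for a set of $\alpha$ of positive measure. By Proposition \ref{pr:riesz} there is then a bounded set $E$ of values of $\tau$, with positive measure, on which $\Sigma$ is bounded. By the Riemann--Lebesgue lemma
\[\int_E\dz{q_n\tau}\,d\tau\geq\frac1\pi\int_E\sin^2(\pi q_n\tau)\,d\tau\longrightarrow\frac{\operatorname{Leb}(E)}{2\pi}>0.\]
Integrating $\Sigma$ over $E$ term by term now shows that $B(\omega)<\infty$, a contradiction. \qed

\begin{thebibliography}{99}

\bibitem{Bo00}
T.~Bousch, Le poisson n'a pas d'ar\^etes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36 (2000), 489--508.

\bibitem{BoMa02}
T.~Bousch and J.~Mairesse, Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture. \emph{J. Amer. Math. Soc.} 15 (2002), 77--111.

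\bibitem{BrFu21}
E.~Breuillard and K.~Fujiwara, On the joint spectral radius for isometries of non-positively curved spaces and uniform growth. arXiv:1804.00748.

\bibitem{GuZe01}
N.~Guglielmi and M.~Zennaro, On the asymptotic properties of a family of matrices. \emph{Linear Algebra Appl.} 322 (2001), 169--192.

\bibitem{HaMoSiTh11}
K.~G.~Hare, I.~D.~Morris, N.~Sidorov and J.~Theys, An explicit counterexample to the Lagarias--Wang finiteness conjecture. \emph{Adv. Math.} 226 (2011), 4667--4701.

\bibitem{Je06}
O.~Jenkinson, Ergodic optimization. \emph{Discrete Contin. Dyn. Syst.} 15 (2006), 197--224.

\bibitem{JePo18}
O.~Jenkinson and M.~Pollicott, Joint spectral radius, Sturmian measures, and the finiteness conjecture. arXiv:1501.03419.

\bibitem{Kh64}
A.~Ya.~Khinchin, \emph{Continued fractions}. University of Chicago Press, 1964.

\bibitem{Mo23}
I.~D.~Morris, A stability dichotomy for discrete-time linear switching systems in dimension two. arXiv:2301.06821.

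\bibitem{MoSi13}
I.~D.~Morris and N.~Sidorov, On a Devil's staircase associated to the joint spectral radii of a family of pairs of matrices. \emph{J. Eur. Math. Soc.} 15 (2013), 1747--1782.

\bibitem{MoVa23}
I.~D.~Morris and J.~Varney, A note on the marginal instability rates of two-dimensional linear cocycles. arXiv:2301.05152.

\bibitem{PrJu15}
V.~Yu.~Protasov and R.~M.~Jungers, Resonance and marginal instability of switching systems. \emph{Nonlinear Anal. Hybrid Syst.} 17 (2015), 81--93.

\bibitem{VaMo22}
J.~Varney and I.~D.~Morris, On marginal growth rates of matrix products. arXiv:2209.00449.

\bibitem{Yo95}
J.-C.~Yoccoz, Th\'eor\`eme de Siegel, nombres de Bruno et polyn\^omes quadratiques. \emph{Ast\'erisque} 231 (1995), 3--88.

\bibitem{Zy02}
A.~Zygmund, \emph{Trigonometric series}, third edition. Cambridge University Press, 2002.

\end{thebibliography}

\end{document}
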